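\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}[theorem]{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bO}{\overline{\Omega}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Identification of an Unknown Domain and Control of Coverage by a Robotic Ensemble with a Broadcast Velocity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper establishes what can be identified and controlled in an advection-diffusion-reaction model of a robotic ensemble whose members lack localization and all receive the same velocity command. In the mapping task, the only datum is the exact mean-field count of observations as a function of time. We construct one velocity input, of arbitrarily small amplitude and duration, for which this time series determines an unknown bounded planar Lipschitz domain, the sensor field, the constant diffusion coefficient, and the initial density, up to translation. The exceptions are precisely the constant sensor fields and, on rectangles, the sums of functions of one coordinate. The count of wall contacts determines every such domain. In higher dimensions, uniqueness holds among bounded $C^1$ domains with nonconstant sensor fields. In the coverage task, we place no a priori bound on the speed. We show that in any bounded Lipschitz domain and any positive time, the ensemble can produce any distribution of activity over the region of interest, up to an arbitrarily small $L^1$ error, subject only to a sharp bound on the total activity.
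\end{abstract}

\section{Introduction}

Partial differential equation (PDE) models describe a large ensemble of stochastic robots through its population density, at a cost that does not grow with the number of robots \cite{survey,zhang}. They are especially useful for platforms that are too small to localize or communicate. A supervisor can address such robots only by broadcasting one command to all of them, and it can learn from them only through anonymous records. It is a basic question how much can be learned and done under these restrictions.

Elamvazhuthi, Kuiper, and Berman \cite{EKB} introduced a model in which this question is precise. The robots diffuse in a bounded planar Lipschitz domain and drift with a spatially uniform velocity $\vv(t)$. In the {\it mapping} problem, a region of interest is estimated from the total number of observations recorded up to each time. In the {\it coverage} problem, $\vv(t)$ and one switching rate are chosen to produce a target distribution of activity. Both were treated in \cite{EKB} by optimization, with the domain known. The authors noted that the mapping problem need not have a unique solution, and they regularized it. They also observed poor coverage for a target confined to part of the region of interest. They attributed this to the small number of controls, the finite horizon, and the commutativity of the operators, and they left controllability for future work.

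We answer both questions. For mapping, the count contains much more than the region of interest. Under one fixed input, it determines the domain itself, the sensor field, the diffusion coefficient, and the initial density, up to translation (Theorem \ref{th:map}). This holds for every planar Lipschitz domain other than a rectangle and for every nonconstant sensor field, and we give the exact exceptions on rectangles. No part of the boundary is assumed known, and the number of obstacles is arbitrary. Even without a region of interest, the count of wall contacts determines the domain (Corollary \ref{cor:map}). For coverage, we compute the $L^1$ closure of the reachable set when the speed is unrestricted (Theorem \ref{th:cov}). The only obstruction is the total amount of work that the robots can do in the available time. No fixed speed bound suffices for this conclusion. Our results concern the mean-field model with exact data, and they give no stability estimate or bound on the required speed.

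Other mapping methods for stochastic swarms use position estimates \cite{RB}, spatially resolved densities \cite{EAB}, or communication between robots \cite{caz}. The last of these is modeled on Kac's question \cite{kac} of whether the Laplace spectrum determines a domain, which has a negative answer \cite{GWW}. Uniqueness is restored if the spectrum is supplemented by the coefficients of a nonlinear interaction between all modes \cite{CW}. Gross \cite{gross} reconstructs subsets of a known torus from the record of a Brownian motion with drift. Single-measurement theorems for diffusion equations, such as \cite{HLYZ,kian}, recover manifolds, coefficients, or obstacles, but their measurement is a function of both space and time on a known set. Here the measurement is one scalar function of time, and the sensor is itself unknown. To our knowledge, no uniqueness theorem for the domain was available from such data.

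Controllability results for related swarm models allow the velocity to depend on position \cite{EKKB}, which requires localization. Small-time results for bilinear heat equations with finitely many controls use Lie brackets of the control operators \cite{DPU}. In the present model the diffusion and advection operators commute in the interior, and our controls act through the walls. This use of walls goes back to sensorless manipulation \cite{EM}. Mahadev et al.\ \cite{mah} gather deterministic particles on a grid by repeatedly moving one particle to the position of another, and we adapt their idea to diffusing densities in Lipschitz domains. Large drifts were used to turn reflected Brownian motions into pursuit games in \cite{BBK}. We also use Davies' exponential weights \cite{davies}, Sussmann's idea of a universal input \cite{suss}, and the parameter trick for time analyticity \cite{ang}. The main new tool is Proposition \ref{prop:rigid}, which recovers the geometry from the minimal supports of measures that the output cannot detect.

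The paper is organized as follows. Sections \ref{sec:task} and \ref{sec:model} describe the assignments and their models. Section \ref{sec:prelim} analyzes fast velocity commands. Sections \ref{sec:map} and \ref{sec:cov} treat mapping and coverage, and Section \ref{sec:conc} concludes.

\section{Task Descriptions and Assumptions}\label{sec:task}

The robots are non-interacting points that share a compass direction. Each moves with the broadcast velocity $\vv(t)$, diffuses with a constant coefficient $D>0$, and reflects at the walls. All commands are open-loop.

In the {\it mapping assignment}, each robot records events at a rate that depends on its position, and the supervisor receives only the pooled event times. The supervisor knows its own input and nothing about the environment. The speed is limited by a prescribed $V>0$.

In the {\it coverage assignment}, the environment is known. A robot moving over the measurable region of interest $\Gamma$ stops and performs an action at rate $k(t)$, and it restarts at a fixed rate $k_f>0$. The rate $k(t)$ is limited by a prescribed $\bar k$. Each velocity input is bounded, but its bound is not prescribed.

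\section{Models of Ensemble Mapping and Coverage}\label{sec:model}

Throughout, $d\ge2$, and a {\it domain} is a bounded connected open set $\Omega\subset\R^d$ with Lipschitz boundary and outward normal $n$. The models are those of \cite{EKB}, where $d=2$, except that we allow more general sensors.

\subsection{Mapping Model}

For $\vv\in L^\infty(0,T)^d$, the robot density is the weak solution of
\begin{equation}\label{eq:map}
\partial_t y=\nabla\cdot(D\nabla y-\vv(t)y)\ \text{ in }\Omega,\qquad n\cdot(D\nabla y-\vv(t)y)=0\ \text{ on }\partial\Omega,
\end{equation}
with initial probability density $y_0\in L^2(\Omega)$. It lies in $C([0,T];L^2)\cap L^2(0,T;H^1)$. A {\it sensor} is any $h\in H^1(\Omega)^*$, and the {\it output} is
\[
g(t)=\int_0^t\langle h,y(s)\rangle\,ds,\qquad 0\le t\le T.
\]
We call $E=(\Omega,D,h,y_0)$ an {\it environment}. The sensor of \cite{EKB} is $h=k_oH_\Gamma$, where $k_o>0$ and $H_\Gamma$ is the indicator function of $\Gamma$. The {\it wall sensor} $\langle h,y\rangle=\int_{\partial\Omega}y\,dS$ measures the mean rate of wall contact, in the sense of boundary local time.

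\subsection{Coverage Model}

The densities $y_1$, $y_2$, $y_3$ of moving robots, stationary robots, and completed actions satisfy
\begin{equation}\label{eq:cov}
\begin{aligned}
\partial_ty_1&=\nabla\cdot(D\nabla y_1-\vv(t)y_1)-k(t)H_\Gamma y_1+k_fy_2,\\
\partial_ty_2&=k(t)H_\Gamma y_1-k_fy_2,\qquad \partial_ty_3=k(t)H_\Gamma y_1,
\end{aligned}
\end{equation}
with the boundary condition in \eqref{eq:map} for $y_1$ and initial state $(y_0,0,0)$. For $k\ge0$ the solution is nonnegative, and $\int(y_1+y_2)=1$.

\section{Mathematical Preliminaries}\label{sec:prelim}

Measures are finite and may be signed, and their convergence is weak$^*$. We write $\tau_a\sigma$ for the translate of a measure $\sigma$ by $a$.

We use the following properties of Lipschitz domains. The set $\Omega$ is the interior of $\bO$. The intrinsic distance $\rho$, the infimum of the lengths of polygonal paths in $\Omega$, extends continuously to $\bO$. Each $x\in\bO$ has a neighborhood $U$ and an {\it inward set} $C$ with $(U\cap\bO)+C\subset\Omega$. Here $C$ is an open ball about $0$ if $x\in\Omega$, and is the intersection of such a ball with an open convex cone if $x\in\partial\Omega$. The outward unit normal at a point where the boundary is differentiable is called a {\it regular normal}. The regular normals span $\R^d$, since a unit vector $e$ orthogonal to all of them would give $|\Omega|=\int_{\partial\Omega}(e\cdot x)(e\cdot n)\,dS=0$.

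For constant $\vv$, let $S_\vv(t)$ be the solution operator of \eqref{eq:map}. Its adjoint $P_\vv(t)$ is generated by $D\Delta+\vv\cdot\nabla$ on the domain of the Neumann Laplacian. It is a positive analytic semigroup that fixes constants, and for $t>0$ it maps $H^1(\Omega)^*$ into $H^1(\Omega)$. By \cite[Section 4.1]{nittka}, its kernel is continuous on $\bO\times\bO$ for $t>0$, and it restricts to a strongly continuous semigroup on $C(\bO)$. Thus $S_\vv(t)$ acts on measures and maps convergent sequences to uniformly convergent ones. Since $S_\vv(t)$ is self-adjoint and compact in $L^2(e^{-\vv\cdot x/D}dx)$, we have
\begin{equation}\label{eq:gibbs}
S_\vv(t)y_0\to\mu_\vv:=e^{\vv\cdot x/D}\Big/\int_\Omega e^{\vv\cdot z/D}dz\quad\text{in }H^1(\Omega)\text{ as }t\to\infty.
\end{equation}

\subsection{Fast Commands}

We describe fast motion by a set-valued map, so that we need no uniqueness theorem for deterministic sliding along a Lipschitz wall. For $a\in\R^d$, consider the pairs $(x,z)\in\Omega\times\bO$ such that $z=x+a$ if the segment $[x,x+a]$ lies in $\Omega$, and otherwise
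\begin{equation}\label{eq:step}
\rho(x,z)^2\le a\cdot(z-x).
\end{equation}
Let $F_a$ be the closure of this set of pairs. All pairs in $F_a$ satisfy \eqref{eq:step}. With $\zeta=z-x-a$, it follows that
\begin{equation}\label{eq:step2}
|\zeta|^2\le-a\cdot\zeta,\qquad \rho(x,z)^2+|\zeta|^2\le|a|^2.
\end{equation}
The step $a$ is {\it free at} $x\in\bO$ if $[x',x'+a]\subset\Omega$ for all $x'\in\Omega$ near $x$. In that case $(x,z)\in F_a$ forces $z=x+a$. Vectors in an inward set are free on the corresponding neighborhood.

A {\it command} is a finite sequence $\gamma=(a_1,\dots,a_m)$, with length $|\gamma|=\sum|a_i|$ and displacement $\bar\gamma=\sum a_i$. A {\it trajectory} of $\gamma$ is a sequence $x_0,\dots,x_m$ with $(x_{i-1},x_i)\in F_{a_i}$. The set of endpoints of the trajectories from $x$ is denoted by $F_\gamma(x)$. The command is free at $x$ if its successive steps are free. By \eqref{eq:step2} and the triangle inequality in $\R^2$,
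\begin{equation}\label{eq:path}
\rho(x,z)^2+|z-x-\bar\gamma|^2\le|\gamma|^2\qquad\text{for }z\in F_\gamma(x).
\end{equation}

\begin{lemma}\label{lem:fast}
For each $a\in\R^d$ there are piecewise constant inputs, with durations tending to zero, whose transition kernels $\kappa_j$ satisfy
\[
\sup_{x\in\bO}\int\dist\big((x,z),F_a\big)\,\kappa_j(x,dz)\to0.
\]
The same inputs can be used for two domains with different diffusion coefficients.
\end{lemma}

\begin{proof}
Apply the velocity $a/\epsilon$ for time $\epsilon$, and let $K_\epsilon$ be the resulting kernel. In the time variable $s=t/\epsilon\in[0,1]$, the velocity is $a$ and the diffusion coefficient is $\nu=\epsilon D$.

If $[x,x+a]\subset\Omega$, test \eqref{eq:map} against $\chi(\cdot-sa)$, where $\chi$ is a small smooth bump at $x$. The derivative of the integral is at most $\nu\|\Delta\chi\|_\infty$ in absolute value, so $K_\epsilon(x,\cdot)\to\delta_{x+a}$.

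Next, let $(x_0,z_0)$ violate \eqref{eq:step}, and put $R=\rho(x_0,z_0)$. Let $A$ and $B$ be the $\rho$-balls of radius $r$ about $x_0$ and $z_0$. Let $f$ solve $\partial_sf=\nu\Delta f+a\cdot\nabla f$ with the Neumann condition and $f(0)=1_B$, so that $0\le f\le1$ and $f(1)=K_\epsilon(\cdot,B)$. Set $\psi=2R\rho(\cdot,z_0)$ and $\omega=e^{(a\cdot x+\psi)/\nu}$. For $\alpha\ge2$, the terms containing $a$ cancel, and Young's inequality gives
\[
\frac{d}{ds}\int f^\alpha\omega=-\nu\alpha(\alpha-1)\int f^{\alpha-2}|\nabla f|^2\omega-\alpha\int f^{\alpha-1}\nabla f\cdot\nabla\psi\,\omega\le\frac{\alpha R^2}{\nu(\alpha-1)}\int f^\alpha\omega.
\]
Comparing the values of $\omega$ on $A$ and $B$, we obtain
\[
\int_AK_\epsilon(x,B)^\alpha dx\le|\Omega|\exp\Big(\frac1\nu\Big[a\cdot(z_0-x_0)-R^2+\frac{R^2}{\alpha-1}+(2|a|+4R)r\Big]\Big).
\]
For large $\alpha$ and small $r$, this tends to zero. A finite covering now shows that
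\[
\int_\Omega\int\big(\rho(x,z)^2-a\cdot(z-x)\big)_+K_\epsilon(x,dz)\,dx\to0.
\]
Passing to almost everywhere convergent subsequences and using the case of free segments, we conclude that $\int_\Omega\int\dist((x,z),F_a)\,K_\epsilon(x,dz)\,dx\to0$.

Finally, precede this input by a rest of duration $t_0$. Uniformly in the starting point, the mean displacement during the rest tends to zero with $t_0$, and the density after the rest is bounded by a constant depending on $t_0$. Choosing first $t_0$ and then $\epsilon$ small proves the lemma, for two domains as for one.
\end{proof}

We execute a command $\gamma$ by concatenating these inputs, and we denote the resulting Markov operators on functions by $Q_j^\gamma$. By Lemma \ref{lem:fast}, for any initial distribution, every limit of the joint law of the successive positions is carried by trajectories of $\gamma$. A limit of the final distributions obtained from a measure $\sigma$ is called a {\it $\gamma$-image} of $\sigma$; for signed $\sigma$ we treat the positive and negative parts separately. An image is supported in $F_\gamma(\supp\sigma)$, and the part of $\sigma$ on which $\gamma$ is free is simply translated by $\bar\gamma$.

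\begin{lemma}\label{lem:clear}
For each $\delta>0$ there is a command with $|\gamma|<\delta$ such that $F_\gamma(\bO)$ is a compact subset of $\Omega$. One command can be used for two domains.
\end{lemma}

\begin{proof}
Cover $\bO$, or both closures, by closed balls $B_1,\dots,B_m$ such that each doubled ball $2B_i$ has an inward set $C_i$. Choose $a_i\in C_i$ successively and so small that two conditions hold. The total length is less than $\delta$ and less than all the radii. For each $i$, the sum $\sum_{l>i}|a_l|$ is less than the distance from $(2B_i\cap\bO)+a_i$ to $\partial\Omega$. A trajectory starting in $B_i$ is still in $2B_i$ before step $i$. That step is therefore free, and by \eqref{eq:path} the trajectory cannot return to the boundary.
\end{proof}

\subsection{Action of the Walls on Small Clouds}

Fix $x_0\in\Omega$ and write $F^r_\gamma(u)=r^{-1}\big(F_\gamma(x_0+ru)-x_0\big)$. A $1$-Lipschitz map $G:\R^d\to\R^d$ is {\it realizable} if, for all $R,\eta>0$ and all sufficiently small $r$, some command satisfies
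\[
F^r_\gamma(u)\subset B(G(u),\eta)\qquad\text{for }|u|\le R.
\]
Translations are realizable, and so are compositions of realizable maps. For a unit vector $n$, define
\[
\Pi_n^-u=u-(n\cdot u)_+\,n,\qquad\Pi_nu=u-(n\cdot u)\,n.
\]

\begin{lemma}\label{lem:wall}
If $n$ is a regular normal, then $\Pi_n^-$ and $\Pi_n$ are realizable. The commands for $\Pi_n^-$ can be chosen so that $F_\gamma^r(u)=\{u\}$ whenever $|u|\le R$ and $n\cdot u\le-\eta$.
\end{lemma}

\begin{proof}
Let $n$ be the normal at $p$. By differentiability, $\overline B(p-tn,t/2)\subset\Omega$ for small $t>0$. Hence, for small $r$, the ball $\overline B(x_0,Rr)$ can be translated freely to $\overline B(p-2Rrn,Rr)$.

Use coordinates with origin $p$ and unit length $r$, and call $n\cdot u$ the height of $u$. Fix a large integer $N$ and put $\theta=2R/N$. For small $r$ and within $B(0,6R)$, the domain contains all points of height less than $-\theta$, and its closure contains no point of height greater than $\theta$. Apply $N$ steps $\theta n$ to the point $u-2Rn$. By \eqref{eq:path}, the trajectory stays in $\overline B(0,5R)$.

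If $n\cdot u<-\theta$, all steps are free and the endpoint is $u$. Otherwise the steps are free until the first position $u'$ of height at least $-2\theta$, and $|u'-\Pi_n^-u|\le2\theta$. By \eqref{eq:step}, the later increments $\delta_i$ satisfy
\[
\sum|\delta_i|^2\le\theta\,n\cdot\sum\delta_i\le3\theta^2.
\]
The endpoint is therefore within $2\theta+2R\sqrt{3/N}$ of $\Pi_n^-u$, which is less than $\eta$ for large $N$.

To return, take a fixed step $b$ from an inward set at $p$, and then follow a fixed polygonal path in $\Omega$ from $p+b$ to $x_0$. These steps are free for small $r$. Finally, $\Pi_nu=\Pi_n^-(u+Rn)$ for $|u|\le R$.
\end{proof}

\section{Identifiability for the Mapping Assignment}\label{sec:map}

\subsection{Formulation of the Identification Problem}

Translating an environment does not change its output, so the strongest possible form of the mapping problem is the following.

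\begin{problem}[Mapping Problem]
Find one input such that the output determines $(\Omega,D,h,y_0)$ up to translation.
\end{problem}

On a rectangle $(0,L_1)\times(0,L_2)$, in suitable orthonormal coordinates, put $c_{jl}=\cos(j\pi x_1/L_1)\cos(l\pi x_2/L_2)$. A sensor is {\it additive} if $\langle h,c_{jl}\rangle=0$ for all $j,l\ge1$. For $h\in L^2$, this means that $h=h_1(x_1)+h_2(x_2)$. A planar environment is {\it degenerate} if $h$ is a constant function, or if $\Omega$ is a rectangle and $h$ is additive.

\begin{theorem}\label{th:map}
Let $T,V>0$. There is an input $\vv^*$ on $[0,T]$ with $|\vv^*|\le V$, depending only on $d$, $T$, and $V$, that has the following properties.
\begin{enumerate}
\item[(a)] Let $d=2$. An environment is determined up to translation, among all planar environments, by its output under $\vv^*$ if and only if it is not degenerate. A degenerate environment is not determined by any input.
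\item[(b)] Let $d\ge2$. Consider the environments that have either a $C^1$ boundary and a nonconstant sensor, or a nonzero sensor $h\in L^2(\Omega)$ with compact support in $\Omega$. Two such environments with the same output under $\vv^*$ are translates of each other.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:map}
Let $d=2$ and apply the input $\vv^*$.
\begin{enumerate}
\item[(a)] If $h=k_oH_\Gamma$ with $0<|\Gamma|<|\Omega|$, the output determines $\Omega$, $\Gamma$, $D$, $k_o$, and $y_0$ up to translation and null sets, unless $\Omega$ is a rectangle and $H_\Gamma$ depends on only one of its coordinates.
\item[(b)] If $\Omega$ and $D$ are known, the output determines $h$ without exception.
\item[(c)] Among environments with the wall sensor, the output determines $D$, and it determines $\Omega$ up to translation, without exception.
\end{enumerate}
\end{corollary}

Part (b) gives uniqueness for the unregularized mapping problem of \cite{EKB}. The proofs occupy the rest of this section.

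\subsection{Construction of the Input}

Let $\mathbf w_1,\mathbf w_2,\dots$ be a list of the $\R^d$-valued polynomials that have rational coefficients and vanish at $0$, in which each appears infinitely often. Choose $T>t_1>t_2>\dots\to0$ with $|\mathbf w_j|\le V$ on $[0,t_j]$. Define
\[
\vv^*(t)=\mathbf w_j(t-t_{j+1})\ \text{ on }[t_{j+1},t_j),\qquad\vv^*=0\ \text{ on }[t_1,T].
\]
An {\it observable} of an environment is a function
\[
f=P_{\vv_1}(s_1)\cdots P_{\vv_m}(s_m)h\in C(\bO),\qquad m\ge1,\ s_i>0.
\]
The number $\int fy_0$ is the output rate at the end of the corresponding piecewise constant input. Observables of two environments {\it correspond} if they have the same $\vv_i$ and $s_i$.

\begin{lemma}\label{lem:input}
If $E$ and $E'$ have the same output under $\vv^*$, then for all corresponding observables $f,f'$ and all $\vv\in\R^d$,
\begin{equation}\label{eq:equal}
\int fy_0=\int f'y_0',\qquad\int f\mu_\vv=\int f'\mu_\vv',\qquad\langle h,\mu_\vv\rangle=\langle h',\mu_\vv'\rangle.
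\end{equation}
\end{lemma}

\begin{proof}
We first show that the output under a polynomial input is real analytic on $(0,\infty)$. Write \eqref{eq:map} as $\partial_ty=A(t)y$, where $A(t):H^1\to(H^1)^*$ is polynomial in $t$. Fix $L>0$. The operator
\[
w\mapsto\big(\partial_tw-\lambda A(\lambda t)w,\ w(0)\big)
\]
maps $L^2(0,L;H^1)\cap H^1(0,L;(H^1)^*)$ to $L^2(0,L;(H^1)^*)\times L^2$. It is polynomial in $\lambda$, and it is invertible at $\lambda=1$ by Lions' theorem \cite[Theorem 26.1]{wloka}. The solution $w_\lambda$ with data $(0,y_0)$ is therefore analytic in $\lambda$ near $1$. For real $\lambda$ we have $w_\lambda(t)=y(\lambda t)$, so $g(\lambda L)=\lambda\int_0^L\langle h,w_\lambda\rangle\,dt$ is analytic.

It follows that the outputs from the states $y(t_{j+1})$ and $y'(t_{j+1})$ under the input $\mathbf w_j$ agree for all times. Fix a polynomial and let $j\to\infty$ along its occurrences in the list. These states tend to $y_0$ and $y_0'$ in $L^2$, so $E$ and $E'$ have the same output under each listed polynomial.

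The solution is continuous in $L^2(0,L;H^1)$ under bounded, almost everywhere convergence of inputs $\vv_j\to\vv$. Indeed, the difference of the solutions solves the equation with source flux $(\vv_j-\vv)y$, which tends to zero in $L^2$. Every piecewise constant input is such a limit of listed polynomials, which proves the first identity. For the other two, begin the input with a long interval of constant velocity and use \eqref{eq:gibbs}.
\end{proof}

\subsection{Rigidity of Invariant Spaces of Measures}

Let $X$ be either $\bO_1$ or the disjoint union of $\bO_1$ and $\bO_2$, and let $X^\circ$ be the union of the open domains. We regard the two domains as lying in separate copies of $\R^d$, which we call sheets. Translations and inputs act on both sheets at once, and each sheet has its own diffusion coefficient.

\begin{proposition}\label{prop:rigid}
Let $\cN\ne\{0\}$ be a weak$^*$ closed linear space of measures on $X$ that is invariant under every $S_\vv(t)$. Then one of the following holds.
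\begin{enumerate}
\item[(A)] For some $i$, every ball in $\Omega_i$ contains the support of a nonzero element of $\cN$.
\item[(B)] There are two domains, they are translates of each other, and some nonzero element of $\cN$ has compact support in $X^\circ$.
\end{enumerate}
\end{proposition}

\begin{proof}
The space $\cN$ contains all $\gamma$-images of its elements. Call a compact set $K\subset X$ {\it essential} if each of its neighborhoods contains the support of a nonzero element of $\cN$. The set $X$ is essential, and Hausdorff limits of essential sets are essential.

Consider the compact sets that have an essential translate. The intersection of a chain of such sets is the Hausdorff limit of a decreasing sequence from the chain. The corresponding translations are bounded, so the intersection also has an essential translate. By Zorn's lemma there is a minimal such set $K$. Let
\[
Z=\{\xi\in\R^d:K+\xi\text{ is essential}\},
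\]
which is closed and nonempty.

\smallskip
\noindent{\it Claim.} If $\xi\in Z$ and $x\in K+\xi$, then there is an inward set $C$ at $x$ such that $\xi+C\subset Z$ and $K+\xi+C\subset X^\circ$.
\smallskip

To prove the claim, assume that $\xi=0$. Choose $r$ so that $B(x,4r)$, taken in the sheet of $x$, has an inward set $C$. By minimality, $K\setminus B(x,r)$ is not essential. Hence there is $\delta\in(0,r/10)$ with the following uniqueness property:
\begin{equation}\label{eq:uc}
\text{an element of $\cN$ supported within $4\delta$ of $K$ that vanishes on $B(x,2r)$ is zero.}
\end{equation}
Shrink $C$ so that $C\subset B(0,\delta)$. Let $0\ne\sigma\in\cN$ be supported within $\delta$ of $K$.

For $c\in C$, take a command $\gamma$ from Lemma \ref{lem:clear} with $|\gamma|<\delta/2$ and $\overline B(c,|\gamma|)\subset C$. Let $\sigma_c\in\cN$ be an image of $\sigma$ under the step $c-\bar\gamma$ followed by $\gamma$. This combined command has length less than $2\delta$ and displacement $c$. It is free on $X\cap B(x,4r)$, because all its partial displacements lie in $C$. Consequently:
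\begin{itemize}
\item $\sigma_c$ has compact support in $X^\circ$, within $3\delta$ of $K$;
\item $\sigma_c=\tau_c\sigma$ on $B(x,3r)$.
\end{itemize}
By \eqref{eq:uc}, $\sigma_c$ does not depend on the choices made.

For $c'$ near $c$, the step $c'-c$ is free on the whole support of $\sigma_c$, so $\tau_{c'-c}\sigma_c\in\cN$. This measure agrees with $\sigma_{c'}$ on $B(x,2r)$, and hence everywhere by \eqref{eq:uc}. Thus $\tau_{-c}\sigma_c$ is locally constant on the connected set $C$. Letting $c\to0$ and $|\gamma|\to0$, we see from \eqref{eq:path} that its value is $\sigma$. We have shown that $\tau_c\sigma$ belongs to $\cN$ and is supported in $X^\circ$, for every $c\in C$.

Now take nonzero $\sigma\in\cN$ supported in smaller and smaller neighborhoods of $K$. Every Hausdorff limit of their supports is an essential subset of $K$, and so equals $K$. Hence $K+c$ is an essential subset of $X$ for each $c\in C$. Since $C$ is open, $K+C$ lies in the interior of $X$, which is $X^\circ$. This proves the claim.

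Let $Z^\circ=\{\xi\in Z:K+\xi\subset X^\circ\}$. By the claim, $Z^\circ$ is nonempty. Fix $x\in K$, lying in sheet $i$. At an interior point the inward set is a ball about $0$, so the claim also shows that $Z^\circ$ is open and equals $Z\cap(\Omega_i-x)$. It is therefore open and relatively closed in the connected set $\Omega_i-x$, and
\[
Z^\circ=\Omega_i-x.
\]
This holds for every $x\in K$. A bounded set is not invariant under a nonzero translation, so $K$ has at most one point in each sheet. If $K$ is a single point, then (A) holds. If $K=\{x_1,x_2\}$, then $\Omega_1-x_1=\Omega_2-x_2$ and (B) holds.
\end{proof}

\subsection{Observability}

An environment is {\it observable} if no nonzero measure on $\bO$ annihilates all its observables. We use the Titchmarsh--Lions theorem \cite[Theorem 4.3.3]{horm}: for compactly supported distributions, the convex hull of the support of a convolution is the sum of the convex hulls of the supports.

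\begin{proposition}\label{prop:obs}
Every nondegenerate planar environment is observable, and so is every environment in Theorem \ref{th:map}(b).
\end{proposition}

\begin{proof}
Suppose that $E$ is not observable. Let $\cO$ be the closed span of the observables in $L^2(\Omega)$. It is invariant under every $P_\vv(t)$.

\smallskip
{\it Step 1: a maximum principle for supports.}
The measures that annihilate the observables form a space $\cN$ as in Proposition \ref{prop:rigid}, with one domain, so (A) holds. A measure with small support can be translated freely along polygonal paths in $\Omega$, and its translates can be averaged. Thus, for each compact $K\subset\Omega$ and all small $r$, there is $0\ne\sigma\in C_c^\infty(B(0,r))$ with
\begin{equation}\label{eq:conv}
\int f(x+\xi)\sigma(\xi)\,d\xi=0\qquad\text{for all }x\in K,\ f\in\cO.
\end{equation}
In particular, $\cO\ne L^2(\Omega)$. We deduce the following principle.

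\smallskip
\noindent(MP) {\it Let $f\in\cO$, let $U$ be open with $\overline U\subset\Omega$, and let $\ell$ be a linear function. If $\supp f\cap\overline U$ is nonempty, then the maximum of $\ell$ on this set is attained on $\partial U$.}
\smallskip

Otherwise the set $M$ of maximizers is a compact subset of $U$. By \eqref{eq:conv}, for small $r$ the convolution of $f1_U$ with $\sigma(-\,\cdot)$ vanishes on a fixed neighborhood of $M$. By the Titchmarsh--Lions theorem, its support contains a point within distance $r$ of $\supp f\cap\overline U$ at which $\ell\ge\ell(M)-|\ell|r$. Such points approach $M$ as $r\to0$, a contradiction.

If $h\in L^2(\Omega)$, then $h\in\cO$. So (MP) excludes nonzero sensors with compact support.

\smallskip
{\it Step 2: invisible directions.}
Since $P_0(t)$ is self-adjoint and compact, $\cO$ is the closed span of the Neumann eigenfunctions that it contains. Let $\cO_0$ be their linear span. Its elements are continuous on $\bO$ and analytic in $\Omega$. Differentiating $P_\vv(t)\phi-P_0(t)\phi$ at $t=0$ gives $\partial_i\phi\in\cO$ for $\phi\in\cO_0$. By eigenfunction expansion, the same holds for all $\phi\in\cO\cap H^1$. Define
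\[
W=\{w\in\R^d:w\cdot\nabla\phi\equiv0\text{ for all }\phi\in\cO_0\}.
\]

We claim that the gradients $\nabla\phi(x)$, $\phi\in\cO_0$, span $W^\perp$ at every $x\in\Omega$. Suppose that a constant-coefficient differential operator $\Lambda$ satisfies $\Lambda\phi(x)=0$ for all $\phi\in\cO_0$. Then $\Lambda f(x)=0$ for every $f\in\cO$ that is smooth in $\Omega$. Indeed, $P_0(t)f$ is a series of eigenfunctions in $\cO$ that converges in $C^\infty_{\rm loc}$, and $P_0(t)f\to f$ in $C^\infty_{\rm loc}$ by interior regularity. Taking $f=\partial_i\phi$, we see that $\Lambda\partial_i$ has the same property as $\Lambda$. For $\Lambda=w\cdot\nabla$, induction and analyticity give $w\in W$, which proves the claim.

If $W=\R^d$, then every $P_0(t)h$ is constant, and so is $h$. From now on we assume that $W\ne\R^d$.

\smallskip
{\it Step 3: a test using the walls.}
For $f\in\cO_0$ and commands $\gamma,\gamma'$, let $\tilde f\in\cO$ be a weak limit point of $Q_j^\gamma(Q_j^{\gamma'}f-f)$. For almost every $x$, the value $\tilde f(x)$ lies between the minimum and maximum of
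\begin{equation}\label{eq:diff}
f(z')-f(z),\qquad z\in F_\gamma(x),\quad z'\in F_{\gamma'}(z).
\end{equation}

\noindent(CT) {\it Let $W=\{0\}$, let $G$ be realizable, and let $n$ be a regular normal. If $\psi=n\cdot G$ is positive somewhere, then $\{\psi\ge0\}$ is not contained in a translate of a closed convex cone that contains no line.}
\smallskip

Suppose otherwise, and let $\psi(u^*)>0$. Choose a linear $\ell$ that tends to $-\infty$ on the cone. There are $R>|u^*|$ and $\eta>0$ such that $\psi(u^*)>4\eta$, and such that $\ell(u)<\ell(u^*)$ whenever $|u|=R$ and $\psi(u)\ge-2\eta$. Let $\gamma$ realize $G$ on $\overline B(0,R+1)$ with accuracy $\eta$. Let $\gamma'$ realize $\Pi_n^-$ with accuracy $\eta$, as in Lemma \ref{lem:wall}, on a ball that contains the resulting points. By Step 2, we can take $f\in\cO_0$ with $\nabla f(x_0)=n$.

Write $x=x_0+ru$. Where $\psi(u)<-2\eta$, we have $z'=z$ in \eqref{eq:diff}, so $\tilde f=0$. For $u$ near $u^*$, we have $n\cdot(z'-z)<-2\eta r$, so \eqref{eq:diff} is at most $-2\eta r+O(r^2)$. For small $r$ this gives $x_0+ru^*\in\supp\tilde f$, which contradicts (MP) on $B(x_0,rR)$.

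\smallskip
{\it Step 4: $C^1$ domains.}
Every unit vector $n$ is now a regular normal, as one sees by maximizing $n\cdot x$ on $\bO$. Let $w\in W$ and $\phi\in\cO_0$, and let $\gamma$ realize $\Pi_n$ with accuracy $\eta$. The continuous function $Q_j^\gamma\phi$ belongs to $\cO$, so it takes equal values at $x_0$ and $x_0+rw$. Letting $j\to\infty$ gives
\[
\phi(x_0+r\Pi_nw)-\phi(x_0)=O(\eta r).
\]
Hence $\Pi_nw\cdot\nabla\phi(x_0)=0$, and $\Pi_nw\in W$ by Step 2. Thus $(n\cdot w)n\in W$ for all $n$, and since $W\ne\R^d$ we must have $W=\{0\}$.

Take $n=d^{-1/2}(1,\dots,1)$ and $G(u)=\Pi^-_{e_1}\cdots\Pi^-_{e_d}u+n$. Then $\psi(u)=1+d^{-1/2}\sum\min(u_i,0)$, and $\{\psi\ge0\}$ lies in a translated orthant. This contradicts (CT).

\smallskip
{\it Step 5: a planar domain must be a rectangle.}
Let $d=2$. Suppose first that $W=\R e_2$. By analyticity, each eigenfunction in $\cO$ is a trigonometric function $\phi(x_1)$ on all of $\Omega$. Its Neumann condition reads $\phi'(x_1)n_1=0$ almost everywhere on $\partial\Omega$. Let $I$ be the projection of $\Omega$ onto the first axis. By Step 2, at each point of $I$ some $\phi'$ is nonzero. Hence $\partial_11_\Omega=0$ in $I\times\R$, and $\Omega$ is a rectangle.

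Now let $W=\{0\}$, and suppose that $\Omega$ is not convex. Since $\Omega$ is polygonally connected, some triangle has two closed sides in $\Omega$ and a point of $\Omega^c$ in its interior. Fix a point very far beyond the third side, in the perpendicular direction, and let $p$ be a point of $\Omega^c$ in the triangle that is farthest from it. Then $p\in\partial\Omega$ is interior to the triangle. Near $p$, the set $\Omega^c$ lies in a closed disc $B^*$ with $p\in\partial B^*$. Let $\ell$ be a linear function whose unique maximum on $B^*$ is at $p$.

Near $p$, the domain lies above a Lipschitz graph in some unit direction $w$. Let $b$ be a small positive multiple of $w$, and let $U$ be a small disc about $p+b$. Choose $f\in\cO_0$ with $\nabla f(p+b)=w$. For small $s>0$, form $\tilde f$ with $\gamma$ empty and
\[
\gamma'=(sw-b,\ -sw,\ b).
\]
If $x$ is near $\overline U$ and $x-b\in\Omega$, this command is free at $x$. Therefore $\supp\tilde f\cap\overline U\subset B^*+b$.

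Put $x_s=p+b-sw/2$. There is $c>0$, independent of $s$, such that for $|x-x_s|<cs$ the first step is free and $\dist(x-b,\Omega)\ge cs$. The second step ends at a point $x-b+\zeta$. By \eqref{eq:step2},
\[
cs\le|\zeta|\le s,\qquad w\cdot\zeta\ge|\zeta|^2/s\ge c^2s.
\]
The third step is free, and $f(x+\zeta)-f(x)\ge c^2s-O(s^2)>0$. Thus $x_s\in\supp\tilde f$. As $s\to0$, $\ell(x_s)$ tends to $\ell(p+b)$, which exceeds the maximum of $\ell$ on $(B^*+b)\cap\partial U$. This contradicts (MP), so $\Omega$ is convex.

Suppose that two regular normals satisfy $0<|n\cdot n'|<1$. The vectors $q=\Pi_{n'}n$ and $n$ are linearly independent. For $G=\Pi_{n'}\Pi_n^-$,
\[
n\cdot G(u)=q\cdot u-|q|^2(n\cdot u)_+=\min\{q\cdot u,\ (q-|q|^2n)\cdot u\}.
\]
This is positive somewhere, and it is nonnegative exactly on a wedge that contains no line, contrary to (CT). So any two regular normals are parallel or orthogonal, and the convex set $\Omega$ is a rectangle.

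\smallskip
{\it Step 6: rectangles.}
The operators $\partial_1^2$ and $\partial_2^2$ preserve $\cO_0$ and have distinct joint eigenvalues on the functions $c_{jl}$. Hence $\cO$ is spanned by the $c_{jl}$ that it contains. If $c_{jl}\in\cO$ and $j\ge1$, then $\partial_1c_{jl}\in\cO$ has a nonzero component along $c_{j'l}$ whenever $j+j'$ is odd. Applying this twice gives $c_{j'l}\in\cO$ for all $j'$. The same argument applies to the second index. Since $\cO\ne L^2(\Omega)$, it contains no $c_{jl}$ with $j,l\ge1$. As $P_0(t)h\in\cO$, the sensor is additive and $E$ is degenerate.
\end{proof}

\subsection{Recovery of the Environment}

\begin{proof}[Proof of Theorem \ref{th:map}]
Let $E_1$ and $E_2$ be observable environments with the same output. Let $\cN$ consist of the pairs of measures $(\sigma_1,\sigma_2)$ such that
\[
\int f_1\,d\sigma_1+\int f_2\,d\sigma_2=0
\]
for all corresponding observables. This space is closed and invariant, and by Lemma \ref{lem:input} it contains $(y_{0,1},-y_{0,2})$. By observability, no nonzero element has a zero component. Thus alternative (B) of Proposition \ref{prop:rigid} holds. After a translation, $\Omega_1=\Omega_2=\Omega$.

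Averaging small translates of the element given by (B), we obtain $(\sigma_1,\sigma_2)\in\cN$ with $0\ne\sigma_i\in C_c^\infty(\Omega)$. Differentiating its translates twice gives $(\Delta\sigma_1,\Delta\sigma_2)\in\cN$. Differentiating $S_0(t)$ at $t=0$ gives $(D_1\Delta\sigma_1,D_2\Delta\sigma_2)\in\cN$. Hence $(D_1-D_2)\Delta\sigma_1=0$, and $D_1=D_2$.

By \eqref{eq:equal}, $\langle h_1-h_2,e^{\vv\cdot x/D}\rangle=0$ for all $\vv$. Differentiating in $\vv$ shows that $h_1-h_2$ annihilates the polynomials, which are dense in $H^1(\Omega)$. So $h_1=h_2$, and observability gives $y_{0,1}=y_{0,2}$. With Proposition \ref{prop:obs}, this proves (b), and it proves uniqueness in (a) among nondegenerate environments.

Let $E'$ be degenerate. If $h'$ is constant, so are all its observables. Otherwise $\Omega'$ is a rectangle, on which $P_\vv(t)$ is a tensor product, and every observable has the form $f_1(x_1)+f_2(x_2)$. In either case, in suitable orthonormal coordinates, the observables annihilate
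\[
\mu'_{e_1+e_2}-\mu'_{e_1}-\mu'_{e_2}+\mu'_0.
\]
If $E$ has the same output, then by \eqref{eq:equal} its observables annihilate the corresponding combination of the $\mu_\vv$. This combination is nonzero, because distinct exponentials are linearly independent. So $E$ is not observable, and hence it is degenerate. This completes the proof of uniqueness in (a).

Conversely, the output of a constant sensor does not depend on $y_0$, and that of an additive sensor depends only on the two marginals of $y_0$. There is always another density with the same marginals. If $y_0$ is not the product of its marginals, take that product. If it is, multiply it by $1+\beta_1(x_1)\beta_2(x_2)$, where $|\beta_i|\le1$ and $\beta_i$ is nontrivial with mean zero under the $i$th marginal.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:map}]
A sum $h_1(x_1)+h_2(x_2)$ of two nonconstant functions takes at least three essential values, which gives (a). Part (b) follows from \eqref{eq:equal} and the density of the polynomials, as above.

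For (c), the wall sensor is degenerate exactly on rectangles, and we have seen that a degenerate and a nondegenerate environment have different outputs. It remains to compare two rectangles. With $v_i$ the components of $\vv$ along the sides,
\[
\langle h,\mu_\vv\rangle=\sum_{i=1}^2\frac{v_i}{D}\coth\frac{L_iv_i}{2D}.
\]
The limit $\lim_{\lambda\to\infty}\lambda^{-1}\langle h,\mu_{\lambda\vv}\rangle=(|v_1|+|v_2|)/D$ determines $D$ and the directions of the sides. The coefficient of $v_i^2$ at the origin is $L_i/(6D^2)$, which determines $L_i$.
\end{proof}

\section{Controllability for the Coverage Assignment}\label{sec:cov}

\subsection{Formulation of the Controllability Problem}

\begin{problem}[Coverage Problem]
Given $T>0$ and $\bar k>0$, find the closure in $L^1(\Omega)$ of the set of distributions $y_3(T)$ produced by \eqref{eq:cov} with $\vv\in L^\infty(0,T)^d$ and $0\le k(t)\le\bar k$.
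\end{problem}

If every robot stayed over $\Gamma$ and the rate $k$ were constant, the moving fraction would solve
\begin{equation}\label{eq:ode}
\dot m=k_f-(k+k_f)m,\qquad m(0)=1.
\end{equation}
The total activity would then be
\[
M(k)=\int_0^Tk\,m\,dt=\frac{kk_fT}{k+k_f}+\frac{k^2}{(k+k_f)^2}\big(1-e^{-(k+k_f)T}\big).
\]

\begin{theorem}\label{th:cov}
For every domain $\Omega\subset\R^d$, measurable $\Gamma\subset\Omega$, initial probability density $y_0\in L^2(\Omega)$, and $T>0$, this closure is
\begin{equation}\label{eq:reach}
\Big\{y^*\in L^1(\Omega):\ y^*\ge0,\quad y^*=0\text{ a.e.\ outside }\Gamma,\quad\int_\Omega y^*\le M(\bar k)\Big\}.
\end{equation}
Every such target can be approximated using a constant rate $k$ and a periodic, piecewise constant velocity that does not depend on $y_0$.
\end{theorem}

\subsection{Gathering in Arbitrarily Small Time}

In a nonconvex domain, a strong constant velocity can trap parts of the ensemble in different places. The next theorem shows that a time-dependent velocity always overcomes this.

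\begin{theorem}\label{th:gather}
Let $\Omega$ be a domain, $x_0\in\Omega$, and $T,\eta>0$. There is a piecewise constant velocity such that, for every initial probability measure, the solution of \eqref{eq:map} has mass at least $1-\eta$ in $B(x_0,\eta)$ at time $T$.
\end{theorem}

\begin{proof}
Let $\cR$ be the set of limits of states reached from the uniform distribution, by piecewise constant inputs, in times tending to zero. By a diagonal argument, $\cR$ is compact and contains all $\gamma$-images of its elements. Let $m$ be the supremum of the masses of atoms of measures in $\cR$. It is attained, by compactness. We show that $\delta_{x_0}\in\cR$.

\smallskip
{\it Step 1: small sets can be collapsed.}
Choose linearly independent regular normals $n_1,\dots,n_d$. The linear map $\Pi_{n_d}\cdots\Pi_{n_1}$ has norm less than one, since a vector whose length it preserves is orthogonal to every $n_i$. By Lemma \ref{lem:wall}, there are $r_0>0$ and $\theta<1$ such that, for each $r\le r_0$, some command sends $\overline B(x_0,r)$ into $\overline B(x_0,\theta r)$.

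Each point of $\bO$ has a relative neighborhood that can be translated freely into $B(x_0,r_0)$, by an inward step followed by a polygonal path. By compactness, there is $r_1>0$ such that this can be done for every closed set $A\subset\bO$ of diameter at most $r_1$. Iterating the contraction, we find for each $\mu\in\cR$ an element of $\cR$ that has an atom at $x_0$ of mass at least $\mu(A)$. In particular,
\begin{equation}\label{eq:small}
\mu(A)\le m\qquad\text{for }\mu\in\cR,\ \operatorname{diam}A\le r_1,
\end{equation}
and some element of $\cR$ has an atom of mass $m>0$ at $x_0$.

\smallskip
{\it Step 2: pursuit.}
Suppose that $m<1$. We construct measures $m\delta_{x_j}+\nu_j\in\cR$ with $x_j\in\Omega$, and points $z_j\in\supp\nu_j$, starting from the element just found. Put $\rho_j=\rho(x_j,z_j)$ and $u_j=z_j-x_j$. By \eqref{eq:small}, $|u_j|\ge r_1$.

Choose $x_{j+1}\in\Omega$ with $\rho(x_{j+1},z_j)<2^{-j}$, and a polygonal path in $\Omega$ from $x_j$ to $x_{j+1}$ of length less than $\rho_j+2^{-j}$. Its sides form a command $\gamma_j$ that is free at $x_j$. A $\gamma_j$-image of the measure therefore has the form $m\delta_{x_{j+1}}+\nu_{j+1}$. The support of the limiting joint law of the initial and final positions of $\nu_j$ projects onto $\supp\nu_j$. So we can choose $z_{j+1}\in\supp\nu_{j+1}\cap F_{\gamma_j}(z_j)$. By \eqref{eq:path},
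\[
\rho_{j+1}-2^{-j}\le\rho(z_j,z_{j+1})\le|\gamma_j|\le\rho_j+2^{-j}.
\]
Thus $\rho_j$ converges, and the two middle quantities have the same limit. Using \eqref{eq:path} again,
\[
|u_{j+1}-u_j|^2\le|\gamma_j|^2-\rho(z_j,z_{j+1})^2\to0.
\]
Since $x_{j+1}-x_j=u_j+o(1)$, for each fixed $N$ we obtain
\[
|x_{j+N}-x_j|=N|u_j|+o(1)\ge Nr_1-o(1).
\]
This is impossible in a bounded domain. Hence $m=1$ and $\delta_{x_0}\in\cR$.

\smallskip
{\it Step 3: arbitrary initial states.}
After a rest of duration at least $T/2$, every initial probability measure has a density that is at most $C$ times the uniform density, for a fixed $C$. By Step 2, some input of duration less than $T/2$ moves all but $\eta/C$ of the uniform distribution into $B(x_0,\eta)$. Rest until this input can be applied so as to end at time $T$. Positivity gives the result.
\end{proof}

\subsection{Characterization of the Reachable Set}

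\begin{lemma}\label{lem:paint}
Let $\phi$ be a probability density on $\Omega$ and let $\eta>0$. For every sufficiently small $t_*>0$, there is a piecewise constant velocity on $[0,t_*]$ such that the solution of \eqref{eq:map} satisfies
\[
\Big\|\frac1{t_*}\int_0^{t_*}y(t)\,dt-\phi\Big\|_{L^1}\le\eta
\]
for every initial probability measure.
\end{lemma}

\begin{proof}
It suffices to obtain an error $O(\eta)$, and we may assume that $\phi\in C_c(\Omega)$. Fix a connected open set $\Omega'$ that contains $\supp\phi$ and a point $x_0$ and has compact closure in $\Omega$. Choose $r<\dist(\Omega',\partial\Omega)$ such that translations of length at most $r$ change $\phi$ by at most $\eta$ in $L^1$.

Let $q=S_0(\eta t_*)\delta_{x_0}$. Let $u(s)$ solve $\partial_su=D\Delta u$ in $B(0,r)$, with zero Dirichlet data and initial value $q(x_0+\cdot)$, and extend it by zero. For small $t_*$, the mass of $u(s)$ is at least $1-\eta$ for all $s\le t_*$. Hence $\|u(s)*\phi-\phi\|_{L^1}\le2\eta$.

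Spend time $\eta t_*$ gathering at $x_0$, and then rest for time $\eta t_*$. If the gathering is accurate enough, Theorem \ref{th:gather} and the continuity of the kernel imply that the state is now within $\eta$ of $q$ in $L^1$, for every initial measure. Since the evolution is an $L^1$ contraction, we may replace the state by $q$.

During the remaining time, let $\vv=\dot x(s)$, where $x(s)$ is a piecewise linear path in $\Omega'$ starting at $x_0$. In the moving frame, the density is a nonnegative solution of the heat equation in $B(0,r)$. So $y(s)\ge u(s,\cdot-x(s))$, and these two functions differ by at most $\eta$ in $L^1$.

Choose paths for which the measures $ds\,\delta_{x(s)}(d\xi)$ converge to $ds\,\phi(\xi)\,d\xi$. To do this, repeat many times a loop that pauses at finitely many points, for times proportional to weights approximating $\phi$, and moves quickly between them. The map $(s,\xi)\mapsto u(s,\cdot-\xi)$ is continuous into $L^1$, so
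\[
\int u(s,\cdot-x(s))\,ds\to\int u(s)*\phi\,ds\quad\text{in }L^1.
\]
The two preparatory intervals contribute an error $O(\eta)$ to the time average. This proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:cov}]
Clearly $y_3(T)\ge0$, and it vanishes outside $\Gamma$. The stationary fraction $w=\int y_2$ satisfies $\dot w\le\bar k(1-w)-k_fw$ and $w(0)=0$. So $w\le1-\bar m$, where $\bar m$ solves \eqref{eq:ode} with $k=\bar k$. Therefore
\[
\int_\Omega y_3(T)=w(T)+k_f\int_0^Tw\,dt\le1-\bar m(T)+k_f\int_0^T(1-\bar m)\,dt=M(\bar k).
\]

Conversely, let $y^*\ne0$ belong to \eqref{eq:reach}. Since $M$ is continuous and $M(0)=0$, we can write $y^*=M(k)\phi$, where $k\in(0,\bar k]$ and $\phi$ is a probability density with $H_\Gamma\phi=\phi$. Use this constant rate, and repeat the velocity of Lemma \ref{lem:paint} with period $t_*=T/N$. Put $t_j=jt_*$ and $m_j=\int y_1(t_j)$.

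By Duhamel's formula, on $[t_j,t_{j+1}]$ the density $y_1$ differs in $L^1$ by at most $(k+k_f)t_*$ from the solution of \eqref{eq:map} that starts at $y_1(t_j)$. Hence, with errors measured in $L^1$,
\[
y_3(t_{j+1})-y_3(t_j)=t_*\big(km_j\phi+O(\eta+t_*)\big).
\]
Integrating the first equation of \eqref{eq:cov} then gives
\[
m_{j+1}-m_j=t_*\big(k_f-(k+k_f)m_j+O(\eta+t_*)\big).
\]
This is a perturbed Euler scheme for \eqref{eq:ode}, so $m_j=m(t_j)+O(\eta+t_*)$ by the discrete Gronwall inequality. Summing over $j$ yields $\|y_3(T)-M(k)\phi\|_{L^1}=O(\eta+t_*)$, with constants depending only on $k$, $k_f$, and $T$.
\end{proof}

\begin{remark}
The theorem fails under every fixed speed bound when $|\Gamma|>0$. If $|\vv|\le V$, the energy estimate in \cite[Lemma 7]{EKB} bounds $y_1$ in $L^2(0,T;H^1)$. The functions $y_3(T)=H_\Gamma\int_0^Tky_1\,dt$ then form a precompact subset of $L^1$, whereas \eqref{eq:reach} is not compact. Thus, in the $L^1$ sense, the speed bound is what limits the shapes that can be covered. The number of controls and the commutativity of the operators impose no further restriction, and the horizon limits only the total activity.
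\end{remark}

\section{Conclusion}\label{sec:conc}

In this paper, we showed that the mean-field count of unlocalized observations under one weak, short input determines a planar Lipschitz environment up to translation, apart from constant sensors and additive sensors on rectangles. We also showed that, with unrestricted speed, a broadcast velocity approximates in $L^1$ every coverage distribution that is compatible with the available total activity. Both results come from the interaction of the ensemble with the walls, which breaks the translation invariance of the interior dynamics.

Several questions remain. The identification proof uses analytic continuation in time and gives no stability estimate, so the accuracy attainable with finitely many robots is open. We have not classified the degenerate Lipschitz environments in dimensions above two, where products of domains are the natural candidates. For coverage, it would be useful to know how the required speed depends on the target accuracy and on the geometry of the domain.

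\end{document}
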